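# Phaseless Recovery Using Gauss–Newton Steps on Two Fixed Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton method of Gao and Xu recovers an $n$-dimensional signal from phaseless Gaussian measurements in $O(\log\log\frac1\epsilon)$ iterations, but its analysis spends a new batch of $O(n\log n)$ measurements on every iteration. We ask how many batches are needed, and show that the answer is two. If the iteration alternates between two fixed batches of size $O(n)$, then with high probability it converges superlinearly from every point of a ball around the signal. The radius and all constants are independent of $n$, and the signal may be real or complex. The order of convergence is $\rho=1.521\ldots$, the real root of $\rho^3=\rho+2$, so one pass over the data has order $\rho^2>2$. This order is exact for batch sizes $n\ll m\ll n^2$. With a single batch of size $o(n^2)$, no bound of this kind holds for any order above one.

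**Index Terms:** phase retrieval, Gauss–Newton method, re-sampling, order of convergence, Gaussian width.

## I. Introduction

### A. Phaseless Recovery and Re-sampling

Phaseless recovery, or phase retrieval, asks for a vector $z$, up to a unimodular factor, given the numbers $y_j=|a_j^*z|^2$. For Gaussian vectors $a_j$, gradient methods started from a spectral estimate converge linearly with $O(n\log n)$ measurements [2], or with $O(n)$ measurements after truncation [3].

Gao and Xu [1] obtained a faster rate with the Gauss–Newton method. Let $z$ be real, and let $x_k$ be a nearby point that is independent of a batch of $O(n\log n)$ measurements. They proved that one step on this batch gives
$$\operatorname{dist}(x_{k+1},z)\le\beta\operatorname{dist}^2(x_k,z),$$
with $\beta$ independent of $n$. Since $x_{k+1}$ depends on the batch, their algorithm discards it and takes a new one. Accuracy $\epsilon$ then costs $O(n\log n\log\log\frac1\epsilon)$ measurements. Re-sampling was used earlier in [4], and it also underlies the superlinear rates for least-squares iterations in [5], [6].

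Later work uses all the data in every step. Ma, Liu and Wen [7] proved linear convergence of a Levenberg–Marquardt method with $O(n\log n)$ measurements. Huang [8] studied Gauss–Newton for complex signals. With $O(\epsilon_0^{-4}n\log^3n)$ measurements, he bounded the next error by $2\operatorname{dist}^2(x_k,z)+\epsilon_0\operatorname{dist}(x_k,z)$ along the spectrally initialized trajectory. For coded diffraction patterns, Huang and Wang [9] proved a quadratic rate with re-sampling. With fixed data, their quadratic phase begins after $O(\log n)$ linear steps. Duchi and Ruan [10] do obtain quadratic convergence from $O(n)$ fixed measurements, but they use an $\ell_1$ loss, so each step is a nonsmooth convex program.

These results leave open what happens between the two extremes, when the batches of [1] are kept and used again. Cycling through blocks is familiar from Kaczmarz methods [11] and incremental Gauss–Newton methods [12], where it serves to make each step cheaper. The rates in [12] depend on a continuity constant of the Jacobian, which here grows with $n$. We know of no earlier result showing that splitting a fixed data set improves the order of convergence.

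### B. Our Contribution

Let $\|z\|=1$. We say that an iteration has *dimension-free order* $r$ if there are $c,\delta_0>0$, independent of $n$, such that with probability tending to one,
$$\operatorname{dist}(x_k,z)\le\operatorname{dist}(x_0,z)^{c\,r^k}\quad\text{for all }k\text{ and all }x_0\text{ with }\operatorname{dist}(x_0,z)\le\delta_0 .$$
The starting point may depend on the data in any way. Let $\rho$ be the real root of $\rho^3=\rho+2$, and let $m$ be the batch size. We prove three results.

1. Alternating between two batches has dimension-free order $\rho$ as soon as each batch is overdetermined by a fixed factor.
2. A single batch has no dimension-free order above $1$ if $m=o(n^2)$.
3. Two batches have no dimension-free order above $\rho$ if $m/n\to\infty$ and $m=o(n^2)$.

With the initialization of [1], the first result gives accuracy $\epsilon$ from $O(n)$ measurements and $\lceil2.39\log\log\frac1\epsilon\rceil$ linear least-squares solves. The steps are not damped, truncated or weighted.

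The main observation is that a Gauss–Newton step squares the Gaussian width of a ball of errors, up to a logarithm, although it does not square the radius. A step on an independent batch then turns small width into small radius.

Some ingredients come from elsewhere. A few large measurements are treated separately from the rest in [9], [13]. Perturbations along one measurement vector are used in [13] to study the loss landscape. Approximating a Gaussian vector by a point in an intersection of slabs is a technique from discrepancy theory; see [14].

### C. Notations

The signal lies in $\mathbb H^n$ and the measurement vectors lie in $\mathbb F^n$, where $(\mathbb H,\mathbb F)$ is $(\mathbb R,\mathbb R)$, $(\mathbb R,\mathbb C)$ or $(\mathbb C,\mathbb C)$. A *batch* is an $m\times n$ matrix with independent rows $a_j^*$. Here $a_j\sim\mathcal N(0,I)$ if $\mathbb F=\mathbb R$, and $a_j\sim\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ if $\mathbb F=\mathbb C$. The signal $z$ is fixed, and by scaling we take $\|z\|=1$. We put $\operatorname{dist}(x,z)=\min\{\|cx-z\|:c\in\mathbb H,\ |c|=1\}$.

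All spaces are real Euclidean spaces, with $\langle v,v'\rangle=\operatorname{Re}v^*v'$ and norm $\|\cdot\|$. The orthogonal projection onto a subspace $E$ is $P_E$. Set
$$W=\{v\in\mathbb H^n:z^*v=0\},\qquad V=\mathbb Rz\oplus W,\qquad d=\dim V,\qquad \ell=n/m .$$
Thus $d=n$ for real signals and $d=2n-1$ for complex signals.

Products, quotients and absolute values of vectors in $\mathbb F^m$ are entrywise, and $e\cdot f$ is the **vector** $(\operatorname{Re}\bar e_jf_j)_j$. We write $\mathbb E_m$ for the average of the entries, and $\|e\|_p=(\mathbb E_m|e|^p)^{1/p}$. In particular $\|e\|_2=\|e\|/\sqrt m$.

The letter $\gamma$ denotes a standard Gaussian vector in the space at hand. For a bounded set $T$,
$$\operatorname{rad}(T)=\sup_{h\in T}\|h\|,\qquad w(T)=n^{-1/2}\,\mathbb E\sup_{h\in T}|\langle h,\gamma\rangle| .$$
We fix $\kappa>0$ and always assume $m\ge(1+\kappa)d$. Positive constants $C,c$ depend only on $\kappa$ and may change from line to line. Logarithms are natural.

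### D. Organization

Section II gives the algorithm and its convergence theorem. Section III gives the two lower bounds. The theorems are proved in the Appendix.

## II. Gauss–Newton Method with Two Batches

### A. The Iteration

For a batch $A$, let $G_A(x)=x+v$, where $v\in\mathbb H^n$ is the minimizer of least norm of
$$\sum_{j=1}^m\Big(|a_j^*x|^2-y_j+2\operatorname{Re}\big(\overline{a_j^*x}\,a_j^*v\big)\Big)^2 .$$
This is the update of [1] for both real and complex signals. Given independent batches $A$ and $B$, we iterate
$$x_{k+1}=G_A(x_k)\quad(k\text{ even}),\qquad x_{k+1}=G_B(x_k)\quad(k\text{ odd}).\tag{II.1}$$

> **Algorithm 1: Gauss–Newton method with two batches**
>
> **Input:** $2m$ measurement vectors, their observations, and $\epsilon\in(0,1/e)$.
>
> 1. Initialize as in [1], using all the data. Let $\lambda^2$ be the mean of the $y_j$, and let $x_0$ be a leading eigenvector, of length $\lambda$, of $\sum_j(\frac12-e^{-y_j/\lambda^2})a_ja_j^*$. Use the real part of this matrix if $\mathbb H=\mathbb R$, and replace $\frac12$ by $\frac1{\sqrt3}$ if $\mathbb F=\mathbb R$.
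> 2. Form $A$ from the first $m$ measurements and $B$ from the last $m$.
> 3. Run $k_*=\lceil\log\log(1/\epsilon)/\log\rho\rceil$ steps of (II.1).
>
> **Output:** $x_{k_*}$.

### B. Convergence Property

**Theorem II.1.** *Let $m\ge(1+\kappa)d$. There are $C,\delta_0>0$, depending only on $\kappa$, such that the following holds with probability at least $1-Cn^{-2}$. For every $x_0$ with $\operatorname{dist}(x_0,z)\le\delta_0$ and every $k\ge0$, the errors $\eta_k=\operatorname{dist}(x_k,z)$ of (II.1) satisfy*
$$\eta_{k+2}\le C\,\eta_k^2\Big(1+\frac nm\log\min\{n,1/\eta_k\}\Big)^{3/2},\tag{II.2}$$
$$\eta_{k+3}\le\eta_k^2\,(\eta_{k+1}+\eta_k^2)\,\log^C(1/\eta_k),\tag{II.3}$$
$$\eta_k\le\eta_0^{\,\rho^k/2}.\tag{II.4}$$

**Remark II.1.** The condition on $m$ is nearly the weakest possible, since a batch with $m<d$ gives an underdetermined least-squares problem. In total, the local result needs only slightly more than $2n$ measurements for a real signal and $4n$ for a complex one.

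**Remark II.2.** At the batch size $m\asymp n\log n$ of [1], inequality (II.2) reads $\eta_{k+2}\le C\eta_k^2$. Thus their quadratic estimate holds for one pass over two fixed batches, simultaneously at all points of a ball.

Because the theorem is uniform in $x_0$, the initialization needs no batch of its own.

**Corollary II.1.** *If $m\ge Cn$ for a sufficiently large absolute constant $C$, then with probability at least $1-Cn^{-2}$, Algorithm 1 gives $\operatorname{dist}(x_{k_*},z)\le\epsilon$ for every $\epsilon\in(0,1/e)$.*

*Proof.* Take $\kappa=1$ and assume $\delta_0\le e^{-2}$. By [1, Theorem II.1 and Remark II.1], for each $\theta>0$ and $m\ge C_\theta n$, the initial point satisfies $\operatorname{dist}(x_0,z)\le\sqrt{3\theta}$ with probability at least $1-4e^{-c_\theta n}$. Choose $\theta=\delta_0^2/3$. Then (II.4) gives $\eta_k\le\exp(-\rho^k)$. ∎

## III. Optimality

### A. One Batch

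When $m\ge n^2$, a single batch gives $\eta_{k+1}\le C\eta_k^2$ on a fixed ball; see (IV.6). For smaller batches, there are starting points from which each step gains at most a constant factor.

**Theorem III.1.** *Let $(1+\kappa)d\le m=o(n^2)$. Fix $k$, and fix $\eta>0$ sufficiently small in terms of $k$ and $\kappa$. With probability tending to one, there is $x_0$ such that*
$$\operatorname{dist}(x_0,z)=\eta,\qquad\operatorname{dist}(G_A^k(x_0),z)\ge c\,2^{-k}\eta .$$

### B. Two Batches

**Theorem III.2.** *Let $m/n\to\infty$ and $m=o(n^2)$. For each $k$ there is $c_k>0$ with the following property. For every fixed, sufficiently small $\eta>0$, with probability tending to one, there is $x_0$ for which (II.1) gives*
$$\operatorname{dist}(x_0,z)\le2\eta,\qquad\operatorname{dist}(x_k,z)\ge c_k\,\eta^{\rho^k}.$$

Taking first $k$ large and then $\eta$ small yields statements 2 and 3 of Section I-B.

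**Remark III.1.** The proof shows where $\rho$ comes from. Consider the component of the error along one row of $A$. A step on $A$ merely halves it, and it then dominates $\eta_{k+1}$. The same step creates a component of size $\eta_k^2$ along $z$. The step on $B$ multiplies the first component by the second, and the next step on $A$ halves the product. Hence $\eta_{k+3}\asymp\eta_{k+1}\eta_k^2$, whose characteristic equation is $\rho^3=\rho+2$.

**Remark III.2.** These starting points depend on the data. The theorems make no claim about the spectrally initialized trajectory, so they are consistent with [8]. For a bounded ratio $m/n$, we prove that two batches have order at least $\rho$, but we do not prove a matching bound.

## IV. Appendix

### A. Estimates for One Step

We may assume that $n$ is large. Besides standard concentration and singular value bounds, we use three known inequalities.

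**Chevet's inequality** [15, §8.7]. Let $T\subset\mathbb H^n$ be fixed, and let $N$ be a norm on $\mathbb F^m$ with $N\le\lambda\|\cdot\|$. With probability at least $1-e^{-\tau^2/2}$,
$$\sup_{h\in T}N(Ah)\le C\big[\operatorname{rad}(T)\,\mathbb EN(\gamma)+\lambda\sqrt n\,w(T)+\lambda\tau\operatorname{rad}(T)\big].$$
This holds in all three models. Its proof by Sudakov–Fernique comparison and Gaussian concentration uses only that the bilinear Gaussian process $\langle\zeta,Ah\rangle$ has variance at most $\|\zeta\|^2\|h\|^2$.

**Talagrand's comparison inequality** [15, §8.6]. Suppose that $Z_0=0$ and that $Z_h-Z_{h'}$ has sub-Gaussian norm at most $K\|h-h'\|$ on $T\cup\{0\}$. With probability at least $1-2e^{-\tau^2}$,
$$\sup_{h\in T}|Z_h|\le CK\big[\sqrt n\,w(T)+\tau\operatorname{rad}(T)\big].$$

**Šidák's inequality** [16]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

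We say that $h$ has *type $(\alpha,\sigma)$ for $A$* if
$$Ah=e'+e''\quad\text{with}\quad\|e'\|_4\le\alpha,\qquad\|e''\|_2\le\sqrt\ell\,\sigma .$$
The last condition is the same as $\|e''\|\le\sigma\sqrt n$.

**Lemma IV.1.** *Let $T$ be fixed, with $\operatorname{rad}(T)\le\alpha$ and $w(T)\le\sigma$. With probability at least $1-e^{-\sqrt m/2}$, every $h\in T$ has type $(C\alpha,C\sigma)$.*

*Proof.* Let $N(e)=\inf_{e=e'+e''}\max\{\|e'\|_4/\alpha,\ \|e''\|/(\sigma\sqrt n)\}$. Then $\mathbb EN(\gamma)\le C/\alpha$. Apply Chevet's inequality with $\lambda=\min\{m^{-1/4}/\alpha,\ 1/(\sigma\sqrt n)\}$ and $\tau=m^{1/4}$. ∎

Write $b=Az$, and let $A^\top=P_VA^*$ be the real adjoint of $A:V\to\mathbb F^m$.

**Lemma IV.2.** *There are $c_0,\delta_1>0$ such that a batch has the following properties with probability at least $1-Cn^{-2}$. We then call it regular.*

- *(R1) Every $v\in\mathbb H^n$ has type $(C\|v\|,C\|v\|)$.*
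- *(R2) $\|A^\top\zeta\|\ge c\sqrt n\|\zeta\|$ whenever $\zeta$ has at most $c_0n\ell$ nonzero entries.*
- *(R3) $\mathbb E_m\exp(|b|^2/10)\le C$.*
- *(R4) $\|A(z+h)\cdot Av\|_2\ge c\|v\|$ for all $v,h\in V$ with $\|h\|\le\delta_1$.*

*Proof.* (R1) is Lemma IV.1 for the unit ball. It implies $\|Av\|_2\le C\|v\|$.

For a fixed unit vector $\zeta$, the vector $A^\top\zeta$ is distributed as $\gamma$ or $\gamma/\sqrt2$ in $V$. For $k\le c_0n\ell$ we have $k\log(em/k)\le c_0n\ell\log(e/(c_0\ell^2))$, which is an arbitrarily small multiple of $n$ when $c_0$ is small. The net argument for the restricted isometry property [17] therefore gives (R2) with probability at least $1-Ce^{-cn}$.

The variables $\exp(|b_j|^2/10)$ have finite fourth moments. Markov's inequality for the fourth central moment of their average gives (R3).

For (R4), write $v=\beta z+v'$ with $v'\in W$. Then $(b/|b|)\cdot Av=\beta|b|+\Gamma v'$, where $\Gamma$ is an $m\times(d-1)$ matrix independent of $b$, with i.i.d. centered Gaussian entries of variance $1$ or $1/2$. Let $I$ be a set of at least $(1-\epsilon)m$ indices. Restrict $\Gamma$ to the rows in $I$ and project orthogonally to $|b|_I$. This gives a Gaussian $(|I|-1)\times(d-1)$ matrix. Its least singular value is at least $c\sqrt m$ with probability at least $1-e^{-cm}$, where $c$ is the same for all small $\epsilon$. Fix $\epsilon$ small enough for a union bound over $I$.

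Choose $\tau>0$ so that, with probability at least $1-e^{-cm}$, at most $\epsilon m/2$ entries of $b$ have modulus below $\tau$. For small $\delta_1$, the set
$$I=\{j:|b_j|\ge\tau,\ |(Ah)_j|\le\sqrt{\delta_1}\}$$
has at least $(1-\epsilon)m$ elements. The number $X=\|1_I(\beta|b|+\Gamma v')\|_2$ satisfies both $X\ge c\|v'\|$ and $X\ge\tau|\beta|/2-C\|v'\|$. Hence $X\ge c\|v\|$. The left side of (R4) is at least $\tau X-C\sqrt{\delta_1}\|v\|$, which suffices for small $\delta_1$. ∎

For a regular batch, (R1) and Hölder's inequality give, for all $\xi\in\mathbb F^m$,
$$\|\xi\,Av\|_2\le C\big(\|\xi\|_4+\sqrt\ell\,\|\xi\|_\infty\big)\|v\|.\tag{IV.1}$$
If $|\xi|\le|Av|$ entrywise, the left side is at least $\|\xi\|_4^2$, and so
$$\|\xi\|_4^2\le C\big(\|v\|+\sqrt\ell\,\|\xi\|_\infty\big)\|v\|.\tag{IV.2}$$
Directly from (R1) and (R3), we also have
$$\|Av\|_4^2\le C(1+n/\sqrt m)\|v\|^2,\qquad\|Av\|_\infty\le C(m^{1/4}+\sqrt n)\|v\|,\tag{IV.3}$$
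$$\|b\|_\infty^2\le C\log m,\qquad\big\||b|^p1_{|b|>t}\big\|_2\le Ce^{-t^2/40}\quad(1\le p\le3,\ t\ge0).\tag{IV.4}$$

**The error map.** The map $G_A$ commutes with unimodular factors. We may therefore take a point near the solution set to be $x=z+h$, with $h\in V$ and $\|h\|=\operatorname{dist}(x,z)\le\delta_1$. Put
$$e=Ah,\qquad u=b+e,\qquad q=|e|^2/2 .$$
At a trial point $z+v$, the linearized residual is $2(u\cdot Av-q)$. For $\xi\in\mathbb R^m$, let $\mathcal L\xi$ minimize $\|u\cdot Av-\xi\|_2$ over $v\in V$. By (R4), $\mathcal L$ is a well-defined linear map. Set
$$g=\mathcal Lq,\qquad f=Ag,\qquad r=u\cdot f-q .$$

For real signals, $G_A(x)=z+g$. For complex signals, $\mathbb C^n=V\oplus\mathbb R\,ix$ and $u\cdot A(ix)=0$. The least-norm step is orthogonal to $ix$, so
$$G_A(x)=z+g-\langle g,ih\rangle\,ix/\|x\|^2 .$$
Let $H_A(h)\in V$ be the error of $G_A(x)$ after aligning its phase with $z$. Alignment is Lipschitz near $z$ and fixes $z+g$. Hence, when $h$ and $g$ are small,
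$$\|H_A(h)-g\|\le C|\langle g,ih\rangle|\le C\|h\|\|g\|.\tag{IV.5}$$
Finally, (R4) and (IV.3) give the crude estimate
$$\|g\|\le C\|q\|_2\le C(1+n/\sqrt m)\|h\|^2\le C\sqrt n\,\|h\|^2.\tag{IV.6}$$

In the remaining lemmas we assume $m\le n^2$. For $0<\sigma\le1$, put
$$\Lambda(\sigma)=\big(1+\ell\log\min\{n,1/\sigma\}\big)^{1/2}.$$

**Lemma IV.3.** *Let $A$ be regular and $\|h\|\le\delta_1$. For every $\xi\in\mathbb R^m$,*
$$\|\mathcal L\xi\|\le C\big\|\xi/(1+\sqrt\ell\,|u|)\big\|_2.\tag{IV.7}$$
*If $h$ has type $(\alpha,\sigma)$ with $0<\sigma\le1$, then*
$$\|g\|+\|r\|_2+\sqrt\ell\,\|ru\|_2\le C\big(\alpha^2+\sigma\Lambda(\sigma)\big).\tag{IV.8}$$

*Proof.* Let $S=\{j:\sqrt\ell\,|u_j|>K_0\}$. By (R1) applied to $z+h$, we have $|S|\le Cm\ell^2/K_0^2\le c_0n\ell$ for a large constant $K_0$. By (IV.2), $\|1_{S^c}u\|_4\le C$. Thus (IV.1) gives
$$\|1_{S^c}\,|u|\,Av\|_2\le C\|v\|.\tag{IV.9}$$

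Let $D=\|\xi/(1+\sqrt\ell|u|)\|_2$. By (R2) and duality, there is $v_0\in V$ with
$$(Av_0)_j=\xi_ju_j/|u_j|^2\quad(j\in S),\qquad\|v_0\|\le C\ell^{-1/2}\big\|1_S\xi/|u|\big\|_2\le CD .$$
Its residual $r_0=u\cdot Av_0-\xi$ vanishes on $S$, so $\|r_0\|_2\le CD$ by (IV.9). If $r_\xi$ is the residual of $\mathcal L\xi$, orthogonality gives
$$\|r_0\|_2^2=\|r_\xi\|_2^2+\|u\cdot A(v_0-\mathcal L\xi)\|_2^2 .$$
With (R4), this proves $\|\mathcal L\xi\|+\|r_\xi\|_2\le CD$.

The normal equation is $A^\top(r_\xi u)=0$. Hence, by (R2) and (IV.9),
$$c\sqrt{nm}\,\|1_Sr_\xi u\|_2\le\|A^\top(1_Sr_\xi u)\|=\|A^\top(1_{S^c}r_\xi u)\|\le Cm\|r_\xi\|_2 .$$
Since $\sqrt\ell|u|\le K_0$ outside $S$, we obtain $\sqrt\ell\|r_\xi u\|_2\le CD$.

It remains to bound $D$ for $\xi=q$. The indices with $|e''|\le|e'|$ contribute at most $2\alpha^2$. On the set $J$ of remaining indices, $\|1_Je\|_2\le2\sqrt\ell\sigma$. We have the two entrywise bounds
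$$\frac q{1+\sqrt\ell|u|}\le|e|\big(\ell^{-1/2}+|b|\big),\qquad\frac q{1+\sqrt\ell|u|}\le\ell^{-1/2}|e|+2|b|^2 .$$
The first follows from $|e|\le|u|+|b|$. The second holds because either $|e|\le2|b|$ or $|u|\ge|e|/2$.

Take $t^2=C\log\min\{n,1/\sigma\}$. Use the first bound where $|b|\le t$ and the second elsewhere. By (IV.4), $\||b|^21_{|b|>t}\|_2\le C\sigma$; this vector vanishes if the minimum is $n$. So $J$ contributes at most $C\sigma(1+\sqrt\ell\,t)\le C\sigma\Lambda(\sigma)$. ∎

Define $M:V\to V$ by $\langle Mv,v'\rangle=\mathbb E_m(b\cdot Av)(b\cdot Av')$. By (R4), $M\succeq cI$. For a test vector $\tilde v\in V$, put $\omega=A\tilde v$ and $\psi=b\cdot\omega$. The normal equation gives
$$\langle g,M\tilde v\rangle=\mathbb E_m\big[(b\cdot f)\psi-r\,(u\cdot\omega)\big]=\mathbb E_m\big[q\psi-(e\cdot f)\psi-r\,(e\cdot\omega)\big].\tag{IV.10}$$
The two expressions in brackets agree entry by entry.

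We use this identity with test vectors whose measurements are not large. For $E\in\{V,W\}$, let $M_E$ be the compression of $M$ to $E$. For $0<\delta\le1/2$, set $t^2=C_1\log(1/(\ell\delta))$, with $C_1\ge80$ a large constant. Define the closed, symmetric, convex set
$$\mathcal F_E(\delta)=\big\{v\in E:\ \tilde v=M_E^{-1}v\ \text{ satisfies }\ \|\omega\|_\infty\le t,\ \ \|\psi\|_\infty\le t/\sqrt\ell\big\}.$$

**Lemma IV.4.** *Let $A$ be a fixed regular batch.*

*(a) The expected distance from $\gamma/\sqrt n$ to $\mathcal F_E(\delta)$ is at most $\delta$.*

*(b) Let $\xi\in E$ be random, and suppose that each $\langle\xi,v\rangle$ has sub-Gaussian norm at most $\|v\|/\sqrt n$. With probability at least $1-2e^{-n\delta^2}$, $\xi$ is within $C\delta$ of $C\mathcal F_E(\delta)$.*

*(c) Let $v\in\mathcal F_E(\delta)$, $\tilde v=M_E^{-1}v$ and $K=\|v\|+\sqrt\ell\,t$. Then, for all $v_1,v_2$ and all $\|h\|\le\delta_1$,*
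$$\mathbb E_m|\psi||Av_1||Av_2|\le CK\|v_1\|\|v_2\|,\qquad\big|\langle g,M\tilde v\rangle-\mathbb E_mq\psi\big|\le CK\|h\|\big(\|g\|+\|r\|_2\big).$$

*Proof.* (a) Take $v=\gamma/\sqrt n$. By (IV.3), the real and imaginary parts of $\omega_j$ have variance at most $C$. Let $c_j\in E$ represent the functional $v'\mapsto(b\cdot Av')_j$. Since $M_E=\frac1m\sum_jc_j\otimes c_j$, we have
$$\|M_E^{-1}c_j\|^2\le C\langle c_j,M_E^{-1}c_j\rangle\le Cm .$$
Thus $\psi_j$ has variance at most $C/\ell$.

It follows that $\sqrt n\,\mathcal F_E(\delta)$ contains an intersection of at most $3m$ symmetric slabs, each of Gaussian measure at least $1-e^{-ct^2}$. For large $C_1$, Šidák's inequality bounds its measure below by $\exp(-6me^{-ct^2})\ge e^{-n\delta^2/2}$. Let $F$ be the distance from $\gamma$ to this set. Gaussian concentration gives $\mathbb P(F=0)\le e^{-(\mathbb EF)^2/2}$, so $\mathbb EF\le\delta\sqrt n$.

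(b) Let $N$ be the norm whose unit ball is the closed $\delta$-neighborhood of $\mathcal F_E(\delta)$. By (a), $\mathbb EN(\gamma)\le2\sqrt n$. The dual unit ball has radius at most $1/\delta$. Talagrand's inequality on that ball, with $\tau=\delta\sqrt n$, gives $N(\xi)\le C$.

(c) By (IV.2), $\|\omega\|_4\le CK$, and hence $\|\psi\|_2\le\|b\|_4\|\omega\|_4\le CK$. Apply (IV.1) with $\xi=|\psi|^{1/2}$ and use Cauchy–Schwarz to get the first inequality. Applying (IV.1) with $\xi=\omega$ gives $\|\omega e\|_2\le CK\|h\|$. The second inequality now follows from (IV.10). ∎

We will often use that projection onto a closed convex set containing $0$ does not increase the norm.

### B. Proof of Theorem II.1

Fix $\eta\in[1/n,\delta_2]$, where $\delta_2$ is a small constant, and put
$$T_\eta=\{H_A(h):h\in V,\ \|h\|\le\eta\}.$$
This set depends only on $A$.

**Lemma IV.5.** *If $A$ is regular, then $\operatorname{rad}(T_\eta)\le C\eta\Lambda(\eta)$ and $w(T_\eta)\le C\eta^2\Lambda(\eta)^2$.*

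*Proof.* Write $\Lambda=\Lambda(\eta)$. For $\|h\|\le\eta$, (R1) and (IV.8) give
$$\|g\|+\|r\|_2+\sqrt\ell\,\|ru\|_2\le C\eta\Lambda.\tag{IV.11}$$
Use Lemma IV.4 with $E=V$ and $\delta=\eta$, so that $\sqrt\ell\,t\le C\Lambda$. Let $v$ be the point of $\mathcal F_V(\eta)$ nearest to $\gamma/\sqrt n$. By part (c), simultaneously for all such $h$,
$$|\langle g,\gamma/\sqrt n\rangle|\le C\big(\|\gamma\|/\sqrt n+\Lambda\big)\eta^2\Lambda+C\eta\Lambda\,\|\gamma/\sqrt n-v\| .$$
By part (a), the right side has expectation at most $C\eta^2\Lambda^2$. By (IV.5), replacing $g$ with $H_A(h)$ moves it by at most $C\eta^2\Lambda$. ∎

We next introduce two symmetries. A batch can be generated in three independent stages.

1. Draw a preliminary batch.
2. Multiply it on the right by a Haar-distributed $\mathbb H$-linear isometry $U$ fixing $z$.
3. Multiply the restriction of its $j$th row to $W$ by a random sign $\varepsilon_j$, leaving $b$ unchanged.

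Stage 2 preserves regularity and rotates $\mathcal F_W$ by $U^{-1}$. Stage 3 changes neither $M_W$, nor $\mathcal F_W$, nor $|Av|$ for $v\in W$.

Generate $A$ and $B$ in this way. We discard once the event, of probability $O(n^{-2})$, that either batch or its preliminary version is not regular. For the rest of this subsection, "with high probability" means outside a further event of probability $O(n^{-10})$.

Condition on $A$ and apply Lemma IV.1 to $T_\eta$ and $B$. With high probability, every $h\in T_\eta$ has type $(C\eta\Lambda(\eta),C\eta^2\Lambda(\eta)^2)$ for $B$. Since $\Lambda(\eta^2)\le\sqrt2\Lambda(\eta)$, estimates (IV.8) and (IV.5) give, for the step on $B$,
$$\|H_B(h)\|+\|g\|+\|r\|_2\le C\eta^2\Lambda(\eta)^3\qquad(h\in T_\eta).\tag{IV.12}$$

This will prove (II.2). For (II.3) we need to know the direction of the error as well. Put $L=\log(1/\eta)$, and write $X\lesssim Y$ for $X\le L^CY$. From now on,
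$$\delta=C_2\sqrt L\,(\eta^2+n^{-1/2}),\qquad t^2=C_1\log(1/(\ell\delta)).$$
Considering $\eta\le n^{-1/8}$ and $\eta>n^{-1/8}$ separately shows that $n\delta^2\ge\frac18C_2^2\log n$. We take $C_2$ large, so that $e^{-n\delta^2/2}\le n^{-10}$. For small $\delta_2$ and large $n$, we have $\delta\le1/2$. Also $t\ge1$ and
$$\sqrt\ell\,t^3\lesssim1,\tag{IV.13}$$
because $\sqrt\ell\log^{3/2}(1/\ell)$ is bounded.

Let $\chi=P_WMz$. For $v\in W$,
$$\langle\chi,v\rangle=\mathbb E_m|b|^2(b\cdot Av),\qquad MM_W^{-1}v=v+\langle\chi,M_W^{-1}v\rangle z.\tag{IV.14}$$
Hence $\|\chi\|\le C$, and $MM_W^{-1}$ has norm at most $C$ on $W$.

**Lemma IV.6.** *With high probability, every element of $T_\eta$ has inner product of modulus $\lesssim\eta^2$ with $z$.*

*Proof.* By (IV.5), it suffices to bound $\langle g,z\rangle$ for the step on $A$ from any $\|h\|\le\eta$. We have $M(z-M_W^{-1}\chi)=\mu z$, where the Schur complement $\mu$ is at least $c$. So it suffices to bound $\langle g,Mz\rangle$ and $\langle g,MM_W^{-1}\chi\rangle$.

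For the first, use (IV.10) with $\omega=b$. Put $\xi=|b|1_{|b|\le t}$. On $\{|b|\le t\}$, the second bracket has modulus at most $|\xi e|(|\xi e|+|\xi f|+|r|)$. Its contribution is $\lesssim\eta^2$ by (IV.1), (IV.11) and (IV.13). On $\{|b|>t\}$, use the first bracket. By (IV.4), its contribution is at most
$$C(\|f\|_2+\|ru\|_2)e^{-t^2/40}\lesssim\eta\,\ell^{-1/2}(\ell\delta)^2\lesssim\eta^2,$$
where the last step uses $\eta\ge1/n$.

For the second, write $\chi=\chi_1+\chi_2$ by splitting the average in (IV.14) into $|b|\le t$ and $|b|>t$. By (IV.4), $\|\chi_2\|\le C\delta$. Given stages 1 and 2, $\langle\chi_1,v\rangle$ is a sum with independent random signs. Its sub-Gaussian norm is at most $Cm^{-1/2}t^3\|v\|\lesssim\|v\|/\sqrt n$.

By Lemma IV.4(b), with high probability there is $v\in L^C\mathcal F_W(\delta)$ with $\|v\|\le\|\chi\|$ and $\|\chi-v\|\lesssim\delta$. Lemma IV.4(c) now gives
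$$|\langle g,MM_W^{-1}\chi\rangle|\lesssim\eta^2+\|g\|\delta\lesssim\eta^2,$$
since $\|g\|/\sqrt n\le C\eta^2$ by (IV.6). ∎

Now fix $s$ with $\eta^2\le s\le C\eta\Lambda(\eta)$, and set
$$T=\{h\in T_\eta:\|h\|\le s\},\qquad\sigma=\eta^2(s+n^{-1/2}).$$
Each of $s\eta^2$, $\eta^2\delta$, $s^2\delta$ and $\eta^4+s^2/n$ is $\lesssim\sigma$. Let $N_k(e)$ be the Euclidean norm of the $k$ entries of $e$ with largest modulus. We use the standard bound $\mathbb EN_k(\gamma)\le C\sqrt{k\log(em/k)}$.

**Lemma IV.7.** *Let $\mathcal D\subset W$ depend only on $A$, with $|\mathcal D|\le e^{n\delta^2/2}$ and $\operatorname{rad}(\mathcal D)\le C$. With high probability,*
$$|\langle H_B(h),v\rangle|\lesssim\sigma\qquad\text{for all }h\in T,\ v\in\mathcal D .$$

*Proof.* Condition on $A$ satisfying Lemma IV.6. In this proof, $b,q,g,r,M$ and $\mathcal F_W$ refer to $B$. The set $T'=P_WT$ has $\operatorname{rad}(T')\le s$ and $w(T')\le w(T)\lesssim\eta^2$.

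Let $k_1=\lceil n\eta^4/s^2\rceil\le n$. Then $\sqrt n\,\eta^2\le s\sqrt{k_1}$ and $\log(em/k_1)\lesssim t^2$. Apply Chevet's inequality with $\tau^2=20\log n\le20k_1\log(em/k_1)$. With high probability,
$$N_{k_1}(Bh')\le\sqrt{k_1}\,R\quad(h'\in T'),\qquad\text{where }R=L^Cst.\tag{IV.15}$$

Fix $v\in\mathcal D$ and condition on stage 1 of $B$. We obtain three estimates, each failing with probability at most $2e^{-n\delta^2}$.

*First*, $Uv$ is uniform on a sphere in $W$, so Lemma IV.4(b) applies to a constant multiple of it. The point $v_0$ of $C\mathcal F_W(\delta)$ nearest to $v$ therefore satisfies
$$\|v-v_0\|\le C\delta,\qquad\|v_0\|\le C .$$
Put $\tilde v=M_W^{-1}v_0$ and $\psi=b\cdot B\tilde v$. Condition also on $U$. The vector $\tilde v$ does not depend on the signs, so $\psi_j$ is $\varepsilon_j$ times a fixed number. Moreover $|\psi|\le Ct|b|$ and $\|\psi\|_\infty\le Ct/\sqrt\ell$.

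*Second*, Hoeffding's inequality gives
$$\big|\mathbb E_m|b|^2\psi\big|\le C\delta\sqrt\ell\,\big\||b|^2\psi\big\|_2\lesssim\delta .$$

*Third*, let $Z_{h'}=\mathbb E_m\psi\min\{|Bh'|,R\}^2$ for $h'\in W$. The vector $|Bh'|$ does not depend on the signs. By (IV.1) and (IV.13), the sub-Gaussian norm of $Z_{h'}-Z_{h''}$ is at most
$$Cm^{-1/2}R\,\|\psi\,B(h'-h'')\|_2\le Cm^{-1/2}Rt\,\|h'-h''\|\lesssim\frac s{\sqrt n}\|h'-h''\| .$$
Talagrand's inequality with $\tau=\delta\sqrt n$ gives $\sup_{T'}|Z_{h'}|\lesssim s\eta^2+s^2\delta\lesssim\sigma$.

By a union bound, these estimates hold for all $v\in\mathcal D$, together with (IV.12) and (IV.15), with high probability. The rest of the proof is deterministic.

Let $h\in T$ and $h'=P_Wh$. By (IV.15), all entries of $Bh'$ with modulus above $R$ are among the $k_1$ largest. Hence
$$\big|\mathbb E_m\psi|Bh'|^2-Z_{h'}\big|\le\|\psi\|_\infty\frac{k_1R^2}m\lesssim\sqrt\ell\,t^3\Big(\eta^4+\frac{s^2}n\Big)\lesssim\sigma .$$
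By Lemmas IV.4(c) and IV.6,
$$\mathbb E_m|\psi|\,\big||Bh|^2-|Bh'|^2\big|\lesssim\|h-h'\|\,\|h+h'\|\lesssim s\eta^2 .$$
Thus $|\mathbb E_mq\psi|\lesssim\sigma$. Lemma IV.4(c) and (IV.12) then give $|\langle g,M\tilde v\rangle|\lesssim\sigma$. By (IV.14),
$$\langle g,v\rangle=\langle g,M\tilde v\rangle-\langle g,z\rangle\,\mathbb E_m|b|^2\psi+\langle g,v-v_0\rangle .$$
The last two terms have modulus $\lesssim\eta^2\delta$. Finally, $\|H_B(h)-g\|\lesssim s\eta^2$ by (IV.5). ∎

**Lemma IV.8.** *With high probability, $\|H_A(H_B(h))\|\lesssim s\eta^2$ for all $h\in T$.*

*Proof.* Let $k_2=\lceil n\ell\eta^4\rceil$. Taking a $\frac12$-net on each support of size $k_2$ gives a fixed set $\mathcal N$ of unit vectors with $N_{k_2}(e)\le2\max_{\zeta\in\mathcal N}\langle e,\zeta\rangle$. For large $C_2$,
$$\log|\mathcal N|\le Ck_2\log(em/k_2)\le C(n\eta^4L+\log n)\le n\delta^2/2 .$$
By Gaussian tail bounds, with high probability every $\zeta\in\mathcal N$ satisfies $\|A^\top\zeta\|\le C\sqrt n$ and $|\langle Az,\zeta\rangle|\le C\delta\sqrt n$.

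Apply Lemma IV.7 to $\mathcal D=\{P_WA^*\zeta/\sqrt n:\zeta\in\mathcal N\}$. Put $\hat h=H_B(h)$, so that $\|\hat h\|\lesssim\eta^2$ by (IV.12). Since
$$\langle A\hat h,\zeta\rangle=\langle\hat h,P_WA^*\zeta\rangle+\langle\hat h,z\rangle\langle Az,\zeta\rangle,$$
we obtain $N_{k_2}(A\hat h)\lesssim\sigma\sqrt n$.

If $s<n^{-1/2}$, this gives $\|A\hat h\|_\infty\lesssim\eta^2$. By the first inequality in (IV.6) and by (IV.5), the next error is $\lesssim\eta^4\le s\eta^2$.

If $s\ge n^{-1/2}$, then $\sigma\le2s\eta^2$. Let $e''$ consist of the $k_2$ largest entries of $A\hat h$, and let $e'$ consist of the others. Then
$$\|e''\|\lesssim\sigma\sqrt n,\qquad\|e'\|_\infty\lesssim\sigma\sqrt{n/k_2}\le\frac\sigma{\sqrt\ell\,\eta^2}.$$
By (IV.2), $\|e'\|_4^2\lesssim\eta^4+\sigma\lesssim\sigma$. Thus $\hat h$ has type $(L^C\sqrt\sigma,L^C\sigma)$ for $A$. Now apply (IV.8) and (IV.5). ∎

**Proof of Theorem II.1.** We first prove (II.2), (II.3) and
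$$\eta_{k+1}\le C\eta_k\log^{1/2}(1/\eta_k)\tag{IV.16}$$
whenever $\eta_k$ is below a small constant. If $\eta_k=0$, the iteration is stationary. If $m>n^2$, all three bounds follow from (IV.5) and (IV.6).

If $\eta_k\le1/n$, the same estimates give $\eta_{k+1}\le C\eta_k^{3/2}$. Iterating them gives $\eta_{k+2}\le C\eta_k^{9/4}$ and $\eta_{k+3}\le Cn^{3/2}\eta_{k+1}^4\le C\eta_{k+1}\eta_k^3$. These imply the three bounds.

In the remaining case, take a union bound in (IV.12) and Lemma IV.8 over the $O(\log^2n)$ admissible pairs $(\eta,s)$ of powers of two, and over both orders of the batches. Round $\eta_k$ up to a power of two $\eta$, and round $\max\{\eta_{k+1},\eta^2\}$ up to a power of two $s$. Lemma IV.5 shows that $s$ is admissible and gives (IV.16). Inequality (IV.12) gives (II.2), and Lemma IV.8 gives (II.3). The total failure probability is $O(n^{-2})$.

It remains to solve the recursion. Put
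$$\lambda_k=\log(1/\eta_k),\qquad\nu_k=\lambda_0\rho^k/2,\qquad\mu_k=\nu_k+\sqrt{\nu_k}.$$
We claim that $\lambda_k\ge\mu_k$ for all $k$ if $\delta_0$ is small enough. For $k=0,1,2$, this follows from (IV.16) and (II.2), since $\rho/2<1$ and $\rho^2/2<2$.

Suppose that the claim holds at $k$ and $k+1$. Then $\eta_k\le\sqrt{\delta_0}$, so (II.3) applies. Its right side is increasing in both errors when they are small, and $\mu_{k+1}\le2\mu_k$. Hence
$$\lambda_{k+3}\ge2\mu_k+\mu_{k+1}-C\log\mu_k=\mu_{k+3}+(2+\rho^{1/2}-\rho^{3/2})\sqrt{\nu_k}-C\log\mu_k,$$
where we used $\rho^3=\rho+2$. The coefficient of $\sqrt{\nu_k}$ exceeds $1$, so $\lambda_{k+3}\ge\mu_{k+3}$ when $\lambda_0$ is large. This proves (II.4). It also keeps every iterate in the region where (II.2) and (II.3) hold. ∎

### C. Proof of Theorem III.1

Let $p=P_Wa_1/\|P_Wa_1\|$ and $x_0=z+\eta p$. With probability tending to one, $A$ is regular, $\|a_1\|\le C\sqrt n$ and $\operatorname{Re}a_1^*p=\|P_Wa_1\|\ge c\sqrt n$. By (IV.4), $|b_1|=o(\sqrt n)$.

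For small $\eta$, (R1), (IV.8) and (IV.5) keep the first $k$ errors below any prescribed constant. At each of these steps, (IV.8) gives
$$|r_1u_1|\le\sqrt m\,\|ru\|_2\le Cm/\sqrt n .$$
The vector $u^+=AG_A(x)$ satisfies $u\cdot u^+=u\cdot b+q+r=\frac12(|u|^2+|b|^2)+r$. Therefore
$$|u_1^+|\ge\frac{|u_1|}2-\frac{Cm}{\sqrt n\,|u_1|^2}.$$
While $|u_1|$ exceeds a fixed multiple of $\sqrt n$, the last term is $O(mn^{-3/2})=o(\sqrt n)$. By induction, $|a_1^*G_A^k(x_0)|\ge(c2^{-k}\eta-o(1))\sqrt n$. The theorem follows from $\operatorname{dist}(x,z)\ge(|a_1^*x|-|b_1|)/\|a_1\|$. ∎

### D. Proof of Theorem III.2

Let $p$ be as above, and define $p'$ in the same way from the first row of $B$. Limits and orders of magnitude as $n\to\infty$ are now understood in probability. Note that $\ell\to0$ and $p^*p'=o(1)$. Put $\nu=2$ if $\mathbb F=\mathbb R$, and $\nu=1$ if $\mathbb F=\mathbb C$.

**Lemma IV.9.** *Fix $(\beta,\theta,\phi)\in\mathbb R^3$ with $\theta\ne0$ and sufficiently small norm $R$. There are numbers $\beta_+,\phi_+$, independent of $n$, with*
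$$(2+2\nu)\beta_+=(1+\nu)\beta^2+\phi^2-\tfrac\nu2\theta^2+O(R^3),\qquad\phi_+=\phi\,\big(\beta+O(R^2)\big),\tag{IV.17}$$
*such that every random $h\in V$ of the form $h=\beta z+\theta p+\phi p'+o(1)$ satisfies*
$$H_A(h)=\beta_+z+\tfrac\theta2\,p+\phi_+p'+o(1).$$

*Proof.* Put $h^\circ=\beta z+\theta p+\phi p'$, $x^\circ=z+h^\circ$ and $g^\circ=\beta_+z+\frac\theta2p+\phi_+p'$, with $\beta_+,\phi_+$ to be chosen. Define
$$\bar u=Ax^\circ,\qquad\bar r=Ax^\circ\cdot Ag^\circ-\tfrac12|Ah^\circ|^2,\qquad Y=|b|+|Ap|+|Ap'|,$$
except that the first entry of each vector is set to zero. Given $p$ and $p'$, the remaining entries are i.i.d. and have bounded moments of every fixed order.

*Choice of $g^\circ$.* The vector $m^{-1}A^\top(\bar r\bar u)$ is an average of conditionally independent vectors with second moments $O(n)$. It therefore differs from its conditional mean by $O(\sqrt\ell)=o(1)$. For Hermitian $X,X'$ with entries in $\mathbb F$, we have
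$$\mathbb E(a^*Xa)(a^*X'a)=\operatorname{tr}X\operatorname{tr}X'+\nu\operatorname{tr}XX'.$$
Hence twice this mean is, up to $o(1)$,
$$\nu\|x^\circ\|^2g^\circ+\big((2+\nu)\langle x^\circ,g^\circ\rangle-\|h^\circ\|^2\big)x^\circ-\nu\langle h^\circ,x^\circ\rangle h^\circ .$$
Compute this expression as if $z,p,p'$ were exactly orthonormal, and require its $z$ and $p'$ coordinates to vanish. This is a linear system for $(\beta_+,\phi_+)$, with matrix $\operatorname{diag}(2+2\nu,\nu)+O(R)$ and right side $O(R^2)$. Its unique solution is $O(R^2)$, and the two equations become
$$\nu\beta_++(2+\nu)(\beta_++\theta^2/2)-R^2-\nu\beta^2=O(R^3),\qquad(1+O(R))\,\phi_+=\phi\,(\beta+O(R^2)).$$
This proves (IV.17). With this choice,
$$m^{-1}A^\top(\bar r\bar u)=c_*p+o(1)\quad\text{for a constant }c_*.\tag{IV.18}$$

Let $r^\circ=u\cdot Ag^\circ-q$. Then $g^\circ-g=\mathcal L(r^\circ-\bar r)+\mathcal L\bar r$. We show that both terms are $o(1)$.

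*The first term.* By (R1), $\Delta=A(h-h^\circ)$ splits as $\Delta'+\Delta''$, with $\|\Delta'\|_4=o(1)$ and $\|\Delta''\|_2=o(\sqrt\ell)$. At indices $j\ge2$, we have $|r^\circ-\bar r|\le C|\Delta|(Y+|\Delta|)$ and $|\Delta|\le|u|+CY$. It follows that
$$\frac{|r^\circ-\bar r|}{1+\sqrt\ell|u|}\le C\Big(|\Delta'|(Y+|\Delta'|)+\frac{|\Delta''|}{\sqrt\ell}+\sqrt\ell\,Y^3\Big).$$
Indeed, the first summand suffices where $|\Delta''|\le|\Delta'|$. Elsewhere, the second suffices if $Y\le|u|+\ell^{-1/2}$, and the third suffices otherwise. The right side has $\|\cdot\|_2$ norm $o(1)$.

For the first index, put $\varpi=\|P_Wa_1\|\asymp\sqrt n$. We have $a_1^*p=\varpi+O(1)$, $a_1^*p'=O(1)$ and $b_1=O(1)$. Thus $u_1$ and $e_1$ both equal $\theta\varpi+o(\sqrt n)$, while $(Ag^\circ)_1=\theta\varpi/2+o(\sqrt n)$. Hence $r_1^\circ=o(n)$ and $|r_1^\circ|/(\sqrt\ell|u_1|)=o(\sqrt m)$. Now (IV.7) gives $\mathcal L(r^\circ-\bar r)=o(1)$.

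*The second term.* Let $v=\mathcal L\bar r$. Then $\|u\cdot Av\|_2\le\|\bar r\|_2=O(1)$, and $\|v\|=O(1)$ by (R4). The first entry of $u\cdot Av$ is therefore $O(\sqrt m)=o(n)$. It also equals $\theta\varpi^2\langle p,v\rangle+o(n)$, so $\langle p,v\rangle=o(1)$. By the normal equation,
$$\|u\cdot Av\|_2^2=\mathbb E_m\bar r\,(\bar u\cdot Av)+\mathbb E_m\bar r\,(\Delta\cdot Av).$$
The first average is $o(1)$ by (IV.18).

In the second average, the indices with $|\bar r|\le Q$ contribute at most $Q\|\Delta\|_2\|Av\|_2=Q\cdot o(1)$. On the other indices, write $\Delta\cdot Av=u\cdot Av-\bar u\cdot Av$. They contribute at most
$$Q^{-1}\big(\|\bar r^2\|_2\|u\cdot Av\|_2+\|\bar r^2\bar u\|_2\|Av\|_2\big)=O(1/Q).$$
Letting $Q\to\infty$ slowly and using (R4), we get $v=o(1)$.

Thus $g=g^\circ+o(1)$. Since $\langle g^\circ,ih^\circ\rangle=o(1)$, the first inequality in (IV.5) completes the proof. ∎

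**Proof of Theorem III.2.** Take $x_0=z+\beta z+\theta p+\phi p'$ with
$$(\beta,\theta,\phi)=(\eta^{2/\rho},\ \eta^\rho,\ \eta).$$
Both $2/\rho$ and $\rho$ lie strictly between $1$ and $2$. Hence $\operatorname{dist}(x_0,z)\le2\eta$ for small $\eta$.

Consider any positive triple comparable to this one up to fixed factors. As $\eta\to0$, (IV.17) gives
$$\beta_+\asymp\eta^2,\qquad\phi_+\asymp\eta^{1+2/\rho}=\eta^{\rho^2}.$$
The next step uses the other batch, so $p$ and $p'$ exchange roles. The triple for that step is
$$(\beta_+,\phi_+,\theta/2)\asymp(\tilde\eta^{2/\rho},\ \tilde\eta^{\rho},\ \tilde\eta),\qquad\text{where }\tilde\eta=\eta^\rho .$$
It has the same form as the original triple. Applying Lemma IV.9 $k$ times shows that $\operatorname{dist}(x_k,z)$ converges in probability to a number comparable to $\eta^{\rho^k}$, with constants depending only on $k$. ∎
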